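\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\usepackage{enumitem,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}[1]{\mathrm{diag}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A short proof of the local pitchfork unfolding\\ for decision-making dynamics in hypernetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fontan and Zhang used singularity theory to show that weak three-agent interactions unfold the pitchfork bifurcation of a decision-making model on a connected, undirected, cooperative network. We give an elementary proof. Multiplying the vector field by a Perron vector expresses the Lyapunov--Schmidt reduction exactly as a sum of three terms of known sign. This yields the pitchfork diagram, the stability of its branches, and its unfolding under the original hypotheses. For smooth nonlinearities, it also yields bistability whenever the three-agent weights are small, nonnegative, and not all zero. If, in addition, some nonlinearity has a nonzero third derivative at the origin, explicit changes of variable give the cubic normal forms. This last condition is implicit in the original proof, and we show that the normal forms require it.
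\end{abstract}

\section{Introduction}
Networks with sigmoidal interactions are a standard model of how a community chooses between two options. With pairwise cooperative interactions, the deadlock at the origin is broken by a pitchfork bifurcation when the social effort crosses a threshold \cite{Gray,FA18,Abara}; signed networks are treated in \cite{FA22}. Group interactions can change such a transition, and in epidemic models they are known to create bistability \cite{CB}. Fontan and Zhang \cite{FZ} added interactions among triples of agents, called 2-interactions, to the decision-making model. Their main result \cite[Thm.~4]{FZ} states that small 2-interactions unfold the pitchfork. Its proof ends with a cubic normal form, which explains why a stable decision can coexist with a stable deadlock.

That proof follows the scheme of \cite{Gray,FA18}. One computes derivatives of the Lyapunov--Schmidt reduction up to third order \cite[\S I.3]{GS}, applies the recognition theorem for the pitchfork \cite[Prop.~II.9.2]{GS}, and then appeals to unfolding theory \cite[Ch.~III]{GS}. The pairwise case, including stability, is imported from \cite{FA18,FA22}. The same scheme is used in recent work on related models \cite{TB}.

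In this work, one identity replaces these steps. The pairwise term is linear in the vector of transmitted opinions, so the Perron eigenvalue equation can be applied to it without any expansion. For smooth nonlinearities, the reduced function is then \emph{exactly}
\[
g=c_1(\pi-\pi_1)y+c_2y^2-c_3y^3,
\]
where $\pi$ is the social effort, $\pi_1$ is its threshold, and $c_1,c_2,c_3$ are functions whose signs are evident. When $c_3>0$, rescaling $y$ gives the pitchfork normal form, and completing a square gives the unfolded one. We use only the implicit function theorem, Taylor's formula, the Perron--Frobenius theorem, and stability by linearization.

The statement in \cite{FZ} needs one correction. A pitchfork singularity in the sense of \cite{GS} has a nonzero cubic term. The computation in \cite{FA18}, on which \cite{FZ} relies, infers this from strict concavity, which does not imply it. We prove the dynamical conclusions of \cite[Thm.~4]{FZ} under its stated hypotheses. For smooth nonlinearities, we prove the cubic singularity under a condition that is necessary and sufficient. (A condition of this kind is explicit in \cite[Thm.~III.3]{TB}.) Like that theorem, our results are local in the state, the social effort, and the 2-interaction weights.

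The individual devices are classical. Testing against the critical eigenvector, dividing out the trivial branch, and reading stability from the direction of a branch are as in Crandall and Rabinowitz \cite{CR71,CR73}. Lemma~\ref{lem:stab} is a version of \cite[Thm.~I.4.1]{GS}, which we reprove. The concavity argument for stability comes from the theory of cooperative systems \cite{Smith,Abara}. Completing the square is the one-variable Morse lemma, whose use in bifurcation problems is described in \cite{Nirenberg}. Our contribution is to observe that, for this model, the identity above makes these devices sufficient.

Section~\ref{sec:prelim} collects the preliminaries, and Section~\ref{sec:model} describes the model. The proofs are in Section~\ref{sec:main}. Section~\ref{sec:example} uses a three-agent example to explain the additional hypotheses, and Section~\ref{sec:conclusion} concludes.

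\section{Notation and Technical Preliminaries}\label{sec:prelim}

\subsection{Notation}
Inequalities between vectors or arrays are entrywise, and $\1$ is the vector of ones. Smooth means $C^\infty$, and the subscripts $y,\pi$ denote partial derivatives. We often use Taylor's formula in the following form. If $f$ is $C^1$ and vanishes at $y=0$, then $f(y)/y=\int_0^1f_y(ty)\,dt$ is continuous, jointly with any parameters. It is smooth if $f$ is smooth.

\subsection{Linear algebra}\label{sec:la}
Let $A\ge0$ be a symmetric irreducible $n\times n$ matrix, $n\ge2$, and let $\Delta$ be diagonal and positive definite. By the Perron--Frobenius theorem \cite[Thm.~8.4.4]{HJ}, the largest eigenvalue $\lambda_n(\Delta^{-1}A)$ is positive and simple, and has an eigenvector $v>0$. Thus
\begin{equation}\label{eq:perron}
v^T(\pi_1A-\Delta)=0,\qquad \pi_1:=1/\lambda_n(\Delta^{-1}A).
\end{equation}
The matrix $\pi_1A-\Delta$ is congruent to $\pi_1\Delta^{-1/2}A\Delta^{-1/2}-I$. Hence it is negative semidefinite, and $v$ spans its kernel. We also recall that a simple real eigenvalue of a real matrix, and its normalized eigenvectors, depend smoothly on the matrix.

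\subsection{Bifurcation problems}
We use the terminology of \cite{GS}. A smooth function $g(y,\pi)$ has a \emph{pitchfork singularity} at $(0,\pi_0)$ if, near that point,
\begin{equation}\label{eq:pitchfork}
g=S\,\big((\pi-\pi_0)Y-Y^3\big)
\end{equation}
for smooth functions $S(y,\pi)>0$ and $Y(y,\pi)$ with $Y(0,\pi_0)=0$ and $Y_y>0$. The singularity is \emph{symmetric} if $S$ can be taken even and $Y$ odd in $y$. A \emph{$k$-parameter unfolding} of $g$ is a family $G(y,\pi,\beta)$, with $\beta$ near $0\in\R^k$, such that $G(y,\pi,0)=g(y,\pi)$.

\section{Decision-making on a hypernetwork}\label{sec:model}
The model of \cite{FZ} for the opinions $x\in\R^n$ is
\begin{equation}\label{eq:model}
\dot x=F(x,\pi,B):=-\Delta x+\pi A\psi(x)+\pi B[\psi(x)],
\end{equation}
where $\pi>0$ is the social effort, $\psi(x)_i=\psi_i(x_i)$, and $B[z]_i=\sum_{j,k}b_{ijk}z_jz_k$. The arrays $A=[a_{ij}]$ and $B=[b_{ijk}]$, written $A^{(2)}$ and $A^{(3)}$ in \cite{FZ}, hold the weights of the pairwise and three-agent interactions. The matrix $\Delta=\diag{\delta_1,\dots,\delta_n}$ holds the degrees $\delta_i=\sum_ja_{ij}+\sum_{j,k}b_{ijk}$.

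\begin{assumption}[Nonlinearity]\label{as:psi}
Each $\psi_i$ is odd and differentiable, with $\psi_i'>0$, $\psi_i'(0)=1$, and $\psi_i(\pm\infty)=\pm1$. It is strictly concave on $(0,\infty)$.
\end{assumption}

\begin{assumption}[Hypernetwork]\label{as:net}
The matrix $A$ is nonnegative, symmetric, and irreducible, and $n\ge2$.
\end{assumption}

Assumption~\ref{as:psi} is (A.1)--(A.4) of \cite{FZ}. It makes $\psi_i$ a $C^1$ function, because $\psi_i'$ is monotone on each half-line and has the intermediate value property. The mean value theorem gives
\begin{equation}\label{eq:concave}
s\psi_i'(s)<\psi_i(s)<s\qquad\text{for }s>0.
\end{equation}

\begin{remark}
We let $B$ range over a neighborhood of $0\in\R^{n^3}$ and say explicitly when $B\ge0$ is needed. The structural conditions imposed on $B$ in \cite{FZ} play no role, and the simplicity of $\lambda_n(\Delta^{-1}A)$ assumed there is automatic. About $\Delta$ we use only that it is diagonal, positive definite, and smooth in $B$. The results therefore hold whether the degrees follow $B$ or are kept fixed as $B$ varies.
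\end{remark}

\section{The pitchfork bifurcation and its unfolding}\label{sec:main}
We first derive the exact form of the reduced function (Lemma~\ref{lem:exact}) and relate it to stability (Lemma~\ref{lem:stab}). Theorem~\ref{thm:main} then gives \cite[Thm.~4]{FZ}. Theorem~\ref{thm:nf} gives bistability and the normal form \cite[eq.~(13)]{FZ}.

\subsection{The reduced equation}
Let $\pi_1=\pi_1(B)$ and $v=v(B)>0$ be as in \eqref{eq:perron}, and write $\pi_0,v_0$ for their values at $B=0$. The Jacobian of \eqref{eq:model} at $(0,\pi_0,0)$ is $L=\pi_0A-\Delta$. A Lyapunov--Schmidt reduction is specified by a complement $\R p$ of the range of $L$ and a complement $q^\perp$ of its kernel. Any choice will do. We normalize so that $v^Tp=1$ for all small $B$, and $q^Tv_0=1$. In bordered form (see, e.g., \cite{Govaerts}), the reduction consists of solving
\begin{equation}\label{eq:LS}
F(x,\pi,B)=g\,p,\qquad q^Tx=y
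\end{equation}
for $(x,g)$ near the \emph{base point} $(y,\pi,B)=(0,\pi_0,0)$.\footnote{Nothing changes if $p$ depends smoothly on $B$. Taking $p=\Delta v_0$ reduces $\Delta^{-1}F$ in place of $F$, as in \cite{FA18}.}

The linearization in $(x,g)$ is invertible. Indeed, suppose $L\xi=\gamma p$ and $q^T\xi=0$. Multiplying by $v_0^T$ gives $\gamma=0$, so $\xi\in\R v_0$, and hence $\xi=0$. The implicit function theorem provides a locally unique $C^1$ solution $x(y,\pi,B)$, $g(y,\pi,B)$, which is smooth if $\psi$ is smooth. Equilibria near the origin correspond one-to-one to zeros of $g$.

By uniqueness, $x$ and $g$ vanish at $y=0$, and both are odd in $y$ when $B=0$. Let $J$ be the Jacobian of \eqref{eq:model} at $x(y,\pi,B)$. Differentiating \eqref{eq:LS} gives
\begin{equation}\label{eq:diff}
Jx_y=g_y\,p,\qquad q^Tx_y=1.
\end{equation}
At the base point, the solution is $x_y=v_0$, $g_y=0$. Consequently, near the base point,
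\begin{equation}\label{eq:uw}
x=yu,\qquad \psi(x)=yw,\qquad u>0,\quad w>0,
\end{equation}
since $u$ and $w$ are continuous and equal $v_0$ at that point. All statements in the rest of this section refer to a sufficiently small neighborhood of the base point, and to the corresponding equilibria near the origin.

\begin{lemma}\label{lem:exact}
Under Assumptions~\ref{as:psi} and~\ref{as:net},
\begin{equation}\label{eq:exact}
g=c_1(\pi-\pi_1)y+c_2y^2-R,
\end{equation}
where
\[
c_1=v^TAw,\quad c_2=\pi v^TB[w],\quad R=v^T\Delta(x-\psi(x)).
\]
Here $c_1>0$, and $c_2>0$ if $B\ge0$ and $B\ne0$. The term $R$ is $o(y)$ and has the sign of $y$. If $\psi$ is smooth, then $R=c_3y^3$, the functions $c_1,c_2,c_3$ are smooth, and at the base point
\begin{equation}\label{eq:c3}
c_3=\frac16\sum_{i}\delta_iv_i^4\,|\psi_i'''(0)|.
\end{equation}
\end{lemma}
\begin{proof}
Regroup the vector field as
\begin{align*}
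F={}&(\pi_1A-\Delta)\psi(x)+(\pi-\pi_1)A\psi(x)\\
&+\pi B[\psi(x)]-\Delta(x-\psi(x))
\end{align*}
and multiply by $v^T$. The left side becomes $g$, and the first term vanishes by \eqref{eq:perron}. This is \eqref{eq:exact}. The signs follow from \eqref{eq:concave} and \eqref{eq:uw}, and $R=o(y)$ because $\psi_i'(0)=1$.

If $\psi_i$ is smooth, oddness gives $s-\psi_i(s)=s^3r_i(s)$ with $r_i$ smooth, and $r_i(0)=-\psi_i'''(0)/6\ge0$ by \eqref{eq:concave}. Take $c_3=\sum_i\delta_iv_iu_i^3r_i(x_i)$.
\end{proof}

\begin{lemma}\label{lem:stab}
Under Assumptions~\ref{as:psi} and~\ref{as:net}, $J$ has a left eigenvector $\ell>0$ whose eigenvalue $\sigma$ has the sign of $g_y$. A zero of $g$ gives a locally asymptotically stable equilibrium if $g_y<0$, and an unstable one if $g_y>0$.
\end{lemma}
\begin{proof}
Since $J$ is close to $L$, it has a simple real eigenvalue $\sigma$ near $0$ with a left eigenvector $\ell$ near $v_0$. Its other eigenvalues have negative real parts. By \eqref{eq:diff}, $\sigma\,\ell^Tx_y=g_y\,\ell^Tp$. Both inner products are positive, being close to $v_0^Tv_0$ and $1$.
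\end{proof}

In particular, $g_y=c_1(\pi-\pi_1)$ at $y=0$. The origin is therefore locally asymptotically stable for $\pi<\pi_1$ and unstable for $\pi>\pi_1$.

\subsection{The pitchfork}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:psi} and~\ref{as:net} hold. Near the base point:
\begin{enumerate}[label=(\roman*)]
\item For $B=0$, system \eqref{eq:model} undergoes a symmetric pitchfork bifurcation at $\pi_0$. For $\pi\le\pi_0$, the origin is the only equilibrium. For $\pi>\pi_0$, it is unstable and there are exactly two other equilibria $\pm x^*$, with $x^*>0$. They are locally asymptotically stable and tend to $0$ as $\pi\downarrow\pi_0$.
\item The function $g(y,\pi,B)$ is an $n^3$-parameter unfolding of $g(y,\pi,0)$. It is $C^1$, and it is smooth if $\psi$ is smooth.
\item If $\psi$ is smooth, then $g(y,\pi,0)$ has a symmetric pitchfork singularity at $(0,\pi_0)$ if and only if
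\begin{equation}\label{eq:N}
\psi_i'''(0)\ne0\quad\text{for at least one }i.\tag{N}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $B=0$, \eqref{eq:exact} reads $g=c_1(\pi-\pi_0)y-R$. By oddness it suffices to consider $y>0$. If $\pi\le\pi_0$, then $g<0$. Hence, for any small $\varepsilon>0$, we still have $g(\varepsilon,\pi,0)<0$ when $\pi$ is slightly above $\pi_0$. For such $\pi$ we have $g_y(0,\pi,0)>0$, so $g$ has a zero in $(0,\varepsilon)$.

At any positive zero of $g$, we have $x>0$ and $\Delta x=\pi A\psi(x)$. By \eqref{eq:concave},
\[
(Jx)_i=\pi\sum_ja_{ij}\big(x_j\psi_j'(x_j)-\psi_j(x_j)\big)<0
\]
for every $i$. Thus $\sigma\,\ell^Tx=\ell^TJx<0$. By Lemma~\ref{lem:stab}, $g_y<0$ and the equilibrium is locally asymptotically stable. Since $g$ has negative slope at every positive zero, there is only one such zero. It tends to $0$ as $\pi\downarrow\pi_0$, because $\varepsilon$ was arbitrary.

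(ii) As in \cite{FZ}, this holds by construction: \eqref{eq:LS} was solved with the $n^3$ entries of $B$ as parameters.

(iii) For $B=0$ we have $g=c_1(\pi-\pi_0)y-c_3y^3$, with $c_1$ and $c_3$ even in $y$. If \eqref{eq:N} holds, then $c_3>0$ by \eqref{eq:c3}, and \eqref{eq:pitchfork} holds with
\[
Y=y\sqrt{c_3/c_1},\qquad S=c_1\sqrt{c_1/c_3}.
\]
If \eqref{eq:N} fails, then $g(y,\pi_0,0)=o(y^3)$, which rules out \eqref{eq:pitchfork}.
\end{proof}

\subsection{Bistability and the unfolded normal form}
We now determine the effect of the term $c_2y^2$ in \eqref{eq:exact}.

\begin{theorem}\label{thm:nf}
Let Assumptions~\ref{as:psi} and~\ref{as:net} hold, and let $\psi$ be smooth.
\begin{enumerate}[label=(\roman*)]
\item For every sufficiently small nonzero $B\ge0$, there is a nonempty open interval of values $\pi<\pi_1$ for which the origin and a positive equilibrium are both locally asymptotically stable.
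\item If \eqref{eq:N} also holds, then near the base point
\begin{equation}\label{eq:nf}
g=S\,\big((\pi-\pi_1)Y+\kappa Y^2-Y^3\big),
\end{equation}
where $S(y,\pi,B)>0$, $Y(y,B)$, and $\kappa(B)$ are smooth, $Y(0,B)=0$, $Y_y>0$, and $\kappa(0)=0$. For small nonzero $B\ge0$ we have $\kappa>0$. A saddle-node bifurcation then occurs at $\pi^*=\pi_1-\kappa^2/4$, and (i) holds on the whole interval $(\pi^*,\pi_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
At the base point, the smooth function $g/y=c_1(\pi-\pi_1)+c_2y-c_3y^2$ vanishes and has $\pi$-derivative $c_1>0$. Its zero set is therefore a smooth graph $\pi=P(y,B)$, and Taylor's formula in $\pi$ gives
\begin{equation}\label{eq:factor}
g=S_1\,y\,(\pi-P),\qquad S_1>0\text{ smooth}.
\end{equation}
On this graph $g_y=-S_1yP_y$, and
\begin{equation}\label{eq:P}
P=\pi_1-\frac{c_2}{c_1}\,y+\frac{c_3}{c_1}\,y^2,
\end{equation}
with the coefficients evaluated at $(y,P(y,B),B)$. In particular, $P(0,B)=\pi_1$, and $P_y(0,B)=-c_2/c_1$ is negative for nonzero $B\ge0$.

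(i) Fix a small $\varepsilon>0$. Since $R>0$ for $y>0$, \eqref{eq:P} gives $P(\varepsilon,0)>\pi_0$. Hence $P(\varepsilon,B)>\pi_1(B)$ for small $B$. For nonzero $B\ge0$, the function $P(\cdot,B)$ thus falls below $\pi_1$ and returns to it within $(0,\varepsilon)$. By the mean value theorem, $P<\pi_1$ and $P_y>0$ on some open subinterval. There $g_y<0$, so by Lemma~\ref{lem:stab} its image under $P$ is the required interval.

(ii) For $B=0$ we have $c_2\equiv0$, so \eqref{eq:P} gives $P_y(0,0)=0$ and $P_{yy}(0,0)=2c_3/c_1>0$. By the implicit function theorem, $P(\cdot,B)$ has a critical point $y^*(B)$, smooth in $B$, with $y^*(0)=0$. Taylor's formula gives $P=\pi^*+m\,(y-y^*)^2$, where $\pi^*=P(y^*,B)$ and $m(y,B)>0$ is smooth. Set
\[
\kappa=2y^*\sqrt{m(0,B)},\qquad Y=\kappa/2+(y-y^*)\sqrt{m}.
\]
Then $\kappa(0)=0$, $Y(0,B)=0$, $Y_y>0$ near the base point, and $P=\pi^*+(Y-\kappa/2)^2$. Putting $y=0$ gives $\pi_1=\pi^*+\kappa^2/4$, so
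\begin{equation}\label{eq:square}
P=\pi_1-\kappa Y+Y^2.
\end{equation}
Substitution in \eqref{eq:factor} yields \eqref{eq:nf} with $S=S_1y/Y$, which is smooth and positive. By \eqref{eq:square}, $\kappa Y_y(0,B)=-P_y(0,B)$, so $\kappa>0$ for nonzero $B\ge0$.

The equation $\pi=P$ has no solution for $\pi<\pi^*$. For $\pi>\pi^*$ its solutions are $Y_\pm=\kappa/2\pm\sqrt{\pi-\pi^*}$, and at these $g_y=-S_1yP_y$ has the sign of $\mp Y_\pm$. For $\pi\in(\pi^*,\pi_1)$ we have $0<Y_-<Y_+$. Thus $Y_+$ gives a locally asymptotically stable positive equilibrium, $Y_-$ gives an unstable one, and the two merge in a quadratic fold at $\pi^*$.
\end{proof}

The same signs show that the branch $Y_-$ crosses the origin at $\pi_1$ and exchanges stability with it. This completes the local diagram described in \cite{FZ}, whose normal form is \eqref{eq:nf} with $\kappa_1=-1$ and $\kappa_2=\kappa$.

\section{Example}\label{sec:example}
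Take $n=3$, $a_{ij}=1$ for $i\ne j$, and $b_{ijk}=\alpha\ge0$ for distinct $i,j,k$, with all other weights zero. Let every $\psi_i$ equal one function $\varphi$. Then $\Delta=2(1+\alpha)I$ and $\pi_1=1+\alpha$. With $v=\1$ and $p=q=\1/3$, the solution of \eqref{eq:LS} is $x=y\1$ and
\[
g/6=(\pi-\pi_1)\varphi(y)+\pi\alpha\varphi(y)^2-\pi_1\big(y-\varphi(y)\big).
\]
These are the three terms of \eqref{eq:exact}. For $\varphi=\tanh$, condition \eqref{eq:N} holds and both theorems apply in full.

Next, let $\varphi(s)=s(1+s^4)^{-1/4}$. This smooth function satisfies Assumption~\ref{as:psi}, since $\varphi'(s)=(1+s^4)^{-5/4}$. However, $g(y,1,0)=-\frac32y^5+O(y^9)$. The hypotheses of \cite[Thm.~4]{FZ} therefore do not imply a cubic singularity, although Theorems~\ref{thm:main}(i)--(ii) and~\ref{thm:nf}(i) still apply.

Finally, let $\varphi(s)=s/(1+|s|)$, which satisfies Assumption~\ref{as:psi} but is not $C^2$, and let $\alpha\le1$. If $x\ne0$ is an equilibrium, the equation for a component of largest modulus $s$ gives
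\[
\pi_1s\le\pi\big(\varphi(s)+\varphi(s)^2\big)=\pi s\,\frac{1+2s}{(1+s)^2}<\pi s.
\]
Nontrivial equilibria thus require $\pi>\pi_1$. The bistability in Theorem~\ref{thm:nf}(i) does not follow from Assumptions~\ref{as:psi} and~\ref{as:net} alone.

\section{Conclusion}\label{sec:conclusion}
The local bifurcation theorem of \cite{FZ} follows from one exact identity, which separates the contributions of social effort, 2-interactions, and saturation. The pitchfork diagram and its unfolding need only the original hypotheses. Smoothness adds bistability for small nonzero cooperative 2-interactions, and \eqref{eq:N} adds the cubic normal forms. The argument does not address large 2-interactions or signed networks, which are natural directions for further work.

\end{document}
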